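# Tight Bounds for Deterministic History-Independent Cluster Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive inference algorithm of Acar, Ihler, Mettu and Sümer keeps a cluster tree for each tree of a factor forest. Once its coins are fixed, that cluster tree depends only on the current factor tree, and an edge insertion or deletion changes $O(\log n)$ clusters in expectation. We determine the best worst-case version of this guarantee. For $n$ named vertices, every deterministic rule that assigns a cluster tree to each factor tree changes
$$\Omega\big(\log n\cdot\log^* n\,/\log(\log^* n)\big)$$
clusters on some edge update, even on chains and even with unlimited computation. We give a rake-and-compress rule of depth $O(\log n)$ that matches this number of changed clusters on all trees. The bound lies strictly between the randomized $O(\log n)$ and the $O(\log n\log^* n)$ of deterministic coin tossing.

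## 1 Introduction

Adaptive inference maintains the marginals of a graphical model while the model is edited. Acar, Ihler, Mettu and Sümer [1] solve this problem for factor forests by storing partial marginalizations in a *cluster tree*, built by randomized tree contraction [11]. After an edge update, their algorithm produces exactly the cluster tree that a fresh run with the same coins would produce. This property, *history independence*, comes with any method that updates a static clustering algorithm by change propagation. Their $O(\log n)$ bound holds in expectation, and we ask whether it can be made to hold always.

A chain shows where the difficulty lies. If we cluster it by position, pairing the first vertex with the second, the third with the fourth, and so on, then cutting off one vertex changes almost every cluster. A stable rule must use the names of the vertices to break symmetry. Deterministic coin tossing does so at a cost of $O(\log^* n)$ changed clusters on each of $O(\log n)$ scales. Ramsey arguments show that a single scale can be this expensive. They do not show that the same update is expensive on many scales.

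In this paper we prove that the optimal worst-case number of changed clusters, over all deterministic history-independent rules, is $\Theta(\Lambda(n))$, where
$$\Lambda(n)=\frac{\log n\cdot\log^* n}{\log(\log^* n)}.$$
As in [1], each tree of the forest is clustered separately. The upper bound (Sec. 3–4) uses only the contraction operations of [1]. It counts changed clusters, and we make no claim about the time needed to locate them. The lower bound (Sec. 5) assumes nothing about locality, balance or running time. It also applies to the algorithm of [1] under every fixed outcome of its coins. The gap from $\log n$ is negligible at practical sizes, but it shows that randomness is necessary for history-independent cluster trees with logarithmic updates.

**Related Work.** Delcher, Grove, Kasif and Pearl [6] obtain logarithmic updates of evidence in a fixed tree. The structural updates of [1] rest on the analysis of randomized contraction by Acar *et al.* [2]. Anderson and Blelloch [3] maintain rake-compress trees of bounded-degree forests deterministically with $O(\log n)$ work per update, but their trees depend on the update history. Our lower bound shows that this dependence is unavoidable.

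The best earlier history-independent deterministic bound that we know is $O(\log n\log^* n)$, for sequences. It comes from the parsing of Mehlhorn, Sundar and Uhrig [10], which uses the coin tossing of Cole and Vishkin [4]; see also [5]. Those methods also allow repeated symbols, whereas our names are distinct. Our rule uses the color reduction of [4], in the form familiar from the stepping-up lemma [7]. Its new ingredient is that reduced colors are kept for many rounds. The two-frontier argument of Sec. 4 is adapted from [2, 3].

The closest lower bound is by Yoshida and Zhou [13], who prove that deterministic constant-factor approximations of maximum matching have sensitivity $\Omega(\log^* n)$. We use their shifting argument, which is related to Linial's [9], on each single scale. Sundar and Tarjan [12] separate deterministic from randomized unique search trees when the universe is vastly larger than the stored set. With only $n$ names, we know of no earlier bound on changed clusters beyond the $\Omega(\log n)$ that follows from depth.

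## 2 Background

Logarithms are binary, and $n$ is sufficiently large. Vertices have names in $\{1,\dots,n\}$, odd for variables and even for factors.

**Cluster Trees.** Suppose the vertices of a tree are removed in some order. The *cluster* of $v$ is the component containing $v$ in the subgraph induced by $v$ and the vertices removed before it. Deleting $v$ from its cluster leaves the child clusters.

The algorithm of [1] removes vertices in three ways. It *rakes* a leaf, *compresses* a degree-two vertex and joins its neighbors, or *finalizes* the last vertex. Vertices removed simultaneously are nonadjacent. Two live vertices are adjacent in the contracted tree exactly when no live vertex lies between them in the original tree. Each cluster stores a *cluster function*, a partial marginalization of its factors.

**Definition 2.1.** *A* **clustering rule** *assigns a removal order to every factor tree on a subset of the $n$ names. Its* **sensitivity** *$\Delta$ is the maximum, over trees $F$ and edges $e$ of $F$, of the number of vertices whose cluster in $F$ differs from their cluster in their component of $F-e$.*

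The definition covers insertions as well as deletions. The lower bound extends to rules that inspect the factor tables, by fixing all tables to be identically one.

If an update changes the clusters of $t$ vertices, it creates at least $t/2$ vertex sets that were not clusters before. To see this, suppose that the new cluster $C$ of $v$ and all its children are old clusters, and that $C$ was the cluster of $v'$. No old cluster strictly inside $C$ contains $v'$, so $v'=v$. Hence each changed vertex has a new set as its cluster or as a child of its cluster. A lower bound on $\Delta$ therefore bounds the number of new cluster functions.

**Tools.** We use two published results.

* *Symmetry breaking* [4, 9]. In a graph of maximum degree two with a proper $p$-coloring, a maximal independent set can be chosen deterministically so that membership depends only on the colored neighborhood of radius $O(1+\log^*p)$.
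* *Kakutani's theorem* [8]. Let $\Psi$ map each point of a nonempty compact convex subset of Euclidean space to a nonempty convex subset of that set. If $\Psi$ has a closed graph, then $\lambda\in\Psi(\lambda)$ for some $\lambda$.

## 3 Constructing the Cluster Tree Without Coins

Let $\beta(x)$ be the number of binary digits of $x$, with $\beta(0)=0$, and let $\delta(x,y)=\beta(x\text{ xor }y)$. If $x,y,z$ is strictly monotone, then $\delta(x,y)\ne\delta(y,z)$. Indeed, when $x<y<z$, the number $y$ has a one in the first of these bit positions and a zero in the second.

Let $R=\Theta(\log^*n)$ be the least $t$ for which the iterate $\beta^{(t)}(n)$ is at most 2. Put $u=\lceil 2R/\log R\rceil$.

**Clustering Algorithm.** We contract in *phases* of $\lceil6\log R\rceil$ rounds. Each live vertex has a *key* and a *record*, which is a set of rounds. At the start of a phase, its key is its name and its record is empty. A *strand* is a maximal path of degree-two vertices. A *segment* is a maximal subpath of a strand whose vertices have the same record.

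A round consists of a rake step and a compress step. The rake step removes every leaf, except that of two adjacent leaves it removes only the one with the smaller name. It also finalizes an isolated vertex.

For the compress step, call $v$ *inner* if its segment has at least $u+1$ vertices on each side of it. The *table* of an inner vertex has rows $0,\dots,2u$. Row 0 lists the $2u+3$ keys centered at $v$. Each later row is obtained by applying $\delta$ to consecutive entries of the previous row, so the last row has three entries. We call $v$ *regular* if every row is strictly monotone. The step has two parts.

1. Every maximal interval of consecutive regular vertices that has at least $u$ vertices *pauses*. Each vertex in it adds the current round to its record, and takes the middle entry of its last row as its new key.
2. Segments are recomputed. The *candidates* are the vertices of segments that did not just pause, excluding the two ends of each segment. We compress a maximal independent set of candidates, chosen as in Lemma 2.

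**Lemma 1.** *Keys within a segment are distinct, and each vertex pauses at most $\frac14\log R$ times in a phase.*

*Proof.* Vertices with empty record have their names as keys. When an interval pauses, its two neighbors do not, so it becomes a segment. Its new keys are strictly monotone, because the last rows of consecutive tables overlap in two entries. Such a segment can later shrink or split, but it cannot gain vertices: compressions create edges only inside segments, and a vertex with nonempty record never has degree above two. This proves the first claim.

Since $\delta(x,y)\le\beta(\max(x,y))$, induction shows that the last row at a vertex's $t$-th pause has entries at most $\beta^{(2ut)}(n)$. These entries are three distinct positive integers. Hence $2ut<R$. $\square$

**Lemma 2.** *The independent set can be chosen so that, for some $\rho=O(u)$, the outcome of the compress step at a degree-two vertex depends only on the part of its strand within distance $\rho$, including names, keys and records.*

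*Proof.* Pausing is determined within distance $O(u)$. It suffices to compute, within distance $O(u)$, a proper coloring of the candidates with $2^{O(u^2)}$ colors. We then apply symmetry breaking.

For an inner vertex that is not regular, list the signs of all consecutive differences in all rows of its table. Its color is the unordered pair of lists given by the two reading directions.

Suppose adjacent vertices $v,v'$ of this kind have the same color. Their lists cannot agree when read in opposite directions, since the comparison between the keys of $v$ and $v'$ would then have both signs. So the lists agree in the same direction. The two tables are shifts of each other, so each row of the table of $v$ has constant sign. Row 0 has distinct entries and is therefore strictly monotone. If a row is strictly monotone, consecutive entries of the next row differ, so that row is strictly monotone too. Thus $v$ is regular, a contradiction.

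In each segment as it stood before pausing, the remaining unpaused vertices form intervals of at most $2(u+1)+(u-1)$ vertices. Color each of them, from a separate palette, by the rank of its name within its interval. Adjacent candidates belong to the same such segment, so the coloring is proper. $\square$

**Theorem 1 (Hierarchical Clustering).** *The algorithm contracts every tree on at most $n$ vertices in $O(\log n)$ rounds. In particular, the cluster tree has depth $O(\log n)$.*

*Proof.* Consider a phase that starts with $n_0$ live vertices, and let $M$ be the number of intervals that pause during it. By Lemma 1,
$$M\le \frac{n_0\log R}{4u}\le\frac{n_0\log^2R}{8R}.$$
Give weight $2^{-t}$ to a vertex that has paused $t$ times, and let $\Phi$ be the total weight of the live vertices.

Take a round that starts with at least three vertices, of which $L$ are leaves. Let $\Phi'$ and $\Phi''$ be the weights after its two steps. Each interval that has paused contains at most two leaves, so
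$$\Phi''\le\Phi'\le\Phi-L+2M.$$

After raking there are at most $L$ leaves. There are therefore at most $2L$ strands and at most $2L$ vertices of degree other than two. At most $2M$ edges join different records, so there are at most $2L+2M$ segments after pausing. A segment that pauses loses half its weight. Any other segment, with $r$ vertices of equal weight, loses at least $(r-2)/3$ of them. Hence
$$\Phi''\le\Phi'-\tfrac13\big(\Phi'-2L-2(2L+2M)\big)\le\tfrac23\Phi+2L+\tfrac43M .$$

Adding two thirds of the first bound to one third of the second gives $\Phi''\le\frac89\Phi+2M$. So either the tree drops below three vertices, and is finished within two more rounds, or the phase ends with $\Phi\le n_0/R+18M$. Every weight is at least $R^{-1/4}$, so in the second case at most $n_0/\sqrt R$ vertices remain. There are thus $O(\log n/\log R)$ phases. $\square$

## 4 Dynamic Changes

Queries and factor updates in [1] follow one root path of the cluster tree, so Theorem 1 bounds the number of clusters they visit in the worst case. For edge updates, we show that the disagreement between two executions advances in at most two places on each side of the edge.

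**Theorem 2 (Upper Bound).** *The rule of Sec. 3 has sensitivity $O(\Lambda(n))$, on trees of any degree.*

*Proof.* Let $F_1$ be a component of $F-e$, rooted at its endpoint of $e$. We run the algorithm on $F$ and on $F_1$ side by side. We maintain a set $U$ of vertices of $F_1$ that are live in both executions, starting with all of them. A *top* is a vertex of $U$ with no proper ancestor in $U$. The invariants are:

* every vertex of $U$ has the same key and record in both executions;
* a descendant of a vertex of $U$ that is live in either execution belongs to $U$;
* there are at most two tops.

A vertex of $U$ has the same *lower* neighbors, meaning neighbors that are descendants, in both executions. It has at most one other, *upper*, neighbor, since two would form a triangle with it. If it is not a top, its upper neighbor is the same vertex of $U$ in both executions.

Before each step, call a top *blocked* if its degree is at least three in both executions. We discard every unblocked top from $U$. From each of its lower neighbors we also walk downward and discard up to $\rho+1$ vertices, stopping before any vertex with two or more lower neighbors.

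If there is one top and it is unblocked, it has at most two lower neighbors. If there are two tops, each has an upper neighbor in both executions, so an unblocked one has at most one lower neighbor. In either case at most two tops remain, and at most $2\rho+4$ vertices are discarded.

Every vertex still in $U$ now behaves identically in the two executions. A blocked top does nothing. Any other vertex was not a top before discarding, so it has the same neighbors in both. If it is a leaf, its neighbor is not an unblocked top and so is not a leaf. If it has degree two, its strand does not reach an unblocked top within distance $\rho$, and Lemma 2 applies.

If such a vertex is removed, its cluster lies below its upper neighbor, where the executions agree on which vertices were removed earlier. So it gets the same cluster in both, and we delete it from $U$. It had at most one lower neighbor, so the number of tops does not grow.

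Thus only discarded vertices can have different clusters. By Theorem 1 there are $O(\rho\log n)=O(\Lambda(n))$ of them. The same holds for the other component. $\square$

A cluster with the same vertex set as before keeps its function unless it contains an endpoint of $e$, and only $O(\log n)$ clusters do. Hence $O(\Lambda(n))$ cluster functions need recomputing.

## 5 A Matching Lower Bound

Fix any clustering rule, with sensitivity $\Delta$. We build chains in levels, and each level adds $\Omega(\log^*n)$ to the cost of a cut.

The main obstacle is that the rule sees the whole chain. The material added at one level may reveal what lay beyond a cut, allowing the rule to avoid the cost forced at lower levels. But if the rule uses this information, then removing the material changes its decisions. The avoided cost therefore reappears for cuts made from the other side. We use two constructions in which this term has opposite signs, and we average them.

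**Words and Colorings.** Let $N=\lfloor n/2\rfloor$. A word over $\{1,\dots,N\}$ is *valid* if its letters are distinct. It then represents the chain in which each letter $a$ is replaced by variable $2a-1$ followed by factor $2a$. Splitting the word deletes one edge.

Order the letters by the time at which the later of their two vertices is removed. The *cluster of a letter* is the set of letters in the maximal interval around it in which it comes last. Equivalently, it is the set of letters with both vertices in the larger of its two vertex clusters. So splitting a valid word changes the clusters of at most $\Delta$ letters.

Write $s^{\mathsf r}$ for the reversal of $s$. The coloring $c(s)$ gives each position the ordered pair of its clusters in $s$ and in $s^{\mathsf r}$. If $s$ is invalid, all positions get a blank color. For a designated subword $y$ shared by two colored words, $d_y$ counts the positions of $y$ at which the colors differ. For valid $xy$,
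$$d_x(c(xy),c(x))\le2\Delta,\qquad d_y(c(xy),c(y))\le2\Delta. \tag{1}$$
Reversal only swaps the two entries of each color, so it preserves all distances.

Consider a valid word $Ab_1\cdots b_KB$ with nonempty subwords $b_a$. The *span* of $b_a$ is the largest cluster of a letter of $b_a$, and it contains $b_a$. Let $\kappa_a$ count the words among $b_1,\dots,b_K$ contained in this span. Then
$$\kappa_a\ne\kappa_{a+1}. \tag{2}$$
Indeed, suppose the letter of $b_ab_{a+1}$ that is removed last lies in $b_a$. Then the span of $b_a$ contains the span of $b_{a+1}$, and the latter does not contain $b_a$. The other case is symmetric. For invalid words, $\kappa_a$ is undefined.

**Runs.** Put
$$K=\lfloor\tfrac12\log^*N\rfloor,\qquad h=\Big\lfloor\frac{\log N}{8\log(200K)}\Big\rfloor,$$
so that $hK=\Theta(\Lambda(n))$. A *predictor* $\chi$ maps $K$-tuples of nonempty words to $\{1,\dots,K,\bot\}^K$, and has value $(\bot,\dots,\bot)$ if one of the words is invalid. There are finitely many predictors. A sequence $b_0,\dots,b_K$ is a *run* for $\chi$ if
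$$\chi(b_0,\dots,b_{K-1})=\chi(b_1,\dots,b_K).$$

Let $m-1$ be the result of applying $x\mapsto2^x$ to $(K+1)^K$ a total of $K-1$ times. Then $m\le\log N$, and every sequence of $m$ words has a run as a subsequence, by the argument of [9]. If there were none, increasing $K$-tuples of indices would be colored so that each differs from its shifts. Coloring a $(K-1)$-tuple by the set of colors of its right extensions preserves this property. After $K-1$ repetitions, the $m$ indices would have distinct colors from a palette of size $m-1$.

**Pads and Contexts.** Fix distributions $\lambda_1,\dots,\lambda_h$ on predictors, to be chosen later. We will define reversal-invariant distributions $\pi_1,\dots,\pi_h$ on words, in this order.

A *trial* yields a sample of $\pi_j$, called a piece of level $j$, with probability $2^{-j}$ for $1\le j\le h$. With the remaining probability $2^{-h}$ it yields "stop".

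* A *context* is the concatenation of the results of independent trials up to the first stop. We denote its law by $\sigma$.
* A *level-$j$ pad* is the concatenation of $r$ independent trials, each conditioned to yield a piece of level below $j$. Here $r$ is uniform in $\{0,\dots,2^{j-1}-1\}$.

Both laws are reversal-invariant. Level-$j$ pads depend only on $\pi_1,\dots,\pi_{j-1}$, and level-1 pads are empty.

**Gadgets.** A level-$j$ *gadget* is a random object consisting of a base word $w$ and $2^{j-1}$ *variants* $w_i=z_iy_i$. The *kept part* $y_i$ is a suffix of $w$. At level 1, the base is one uniformly random letter, and it is also the only variant and its kept part.

A *padded gadget* has in addition two independent level-$j$ pads $S,S'$. We write $\langle w\rangle=SwS'$ and $\langle w_i\rangle=Sw_iS'$. A *block* is a word
$$b=\langle w\rangle\langle w'\rangle^{\mathsf r}$$
formed from two independent padded gadgets, which we regard as part of the block. Reversing a block interchanges its two gadgets.

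Given level-$j$ gadgets, we perform the following experiment.

1. Draw $\chi\sim\lambda_j$ and $2m$ independent blocks.
2. While at least $m$ blocks are ungrouped, make the lexicographically first run among them into a group. Each leftover block is a group by itself.
3. Choose one of the $2m$ blocks uniformly, and reverse its whole group with probability $1/2$.

Write the resulting group as $PbQ$, where $b=\langle w\rangle\langle w'\rangle^{\mathsf r}$ is the chosen block. Then $b$, with its gadgets and pads, has exactly the law of a block. The group comes from a run with probability above $1/2$. Given such a group, the position of $b$ in it is uniform.

Let $P^-$ be $P$ without its first block, or empty if $P$ is empty. Let $P^*$ be $P$ or $P^-$ with equal probability. Put $b[i]=\langle w_i\rangle\langle w'\rangle^{\mathsf r}$. Below, variant indices inside expectations are uniform and independent of everything else.

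We define $\pi_j$ by choosing uniformly among the three words
$$w_i,\qquad P^*bQ,\qquad b[i]Q,$$
and reversing the choice with probability $1/2$. We call these three random words and their reversals *level-$j$ items*. Each has law at most $6\pi_j$, pointwise.

To define the next gadget, draw fresh level-$j$ pads $S_1,S_2,S_3$ and a fresh padded level-$j$ gadget with base $w''$. Put
$$G=S_1P^*bQS_3,\qquad H_i=S_2\,b[i]\,QS_3 .$$
The level-$(j+1)$ gadget is of one of the following two types, with equal probability.

* **Type A.** The base is $\langle w''\rangle G$. For each $i$ there are two variants. One is $\langle w''_i\rangle G$, kept from $y''_i$ onward. The other is $H_i$, kept from $y_i$ onward.
* **Type B.** Fix one uniformly random $i$, and take the base $H_i\langle w''\rangle^{\mathsf r}$. For each $l$ there are two variants, which share a prefix with the base. One is $H_i\langle w''_l\rangle^{\mathsf r}$, kept up to the end of $(y''_l)^{\mathsf r}$. The other is $S_2\langle w_i\rangle\langle w'_l\rangle^{\mathsf r}$, kept up to the end of $(y'_l)^{\mathsf r}$. Finally, reverse the base and all variants, so that the kept parts become suffixes.

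This completes the construction for any $\lambda=(\lambda_1,\dots,\lambda_h)$.

**Choosing the Predictors.** The predictors should describe the rule's behavior inside random contexts, but the contexts depend on the predictors. A fixed point resolves this circularity.

For a fixed tuple $t=(b_1,\dots,b_K)$, consider $\kappa_a$ in the word $XSb_1\cdots b_KS'Z$, with independent contexts $X,Z$ and level-$j$ pads $S,S'$. Call $\chi$ *faithful at level $j$* if, for all $t$ and $a$:

* when $\chi(t)_a=v\ne\bot$, we have $\Pr[\kappa_a=v]\ge2/3$;
* when $\chi(t)_a=\bot$, we have $\Pr[\kappa_a=v]\le2/3$ for every $v\in\{1,\dots,K\}$.

**Lemma 3.** *There is a $\lambda$ for which each $\lambda_j$ is supported on predictors that are faithful at level $j$.*

*Proof.* Let $\Psi(\lambda)$ consist of the tuples of distributions whose $j$-th member is supported on predictors faithful at level $j$ under $\lambda$. This set is nonempty and convex.

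Each law in the construction arises by applying a fixed randomized map to a bounded or geometrically distributed number of samples from earlier laws and from the $\lambda_j$. So each is continuous in $\lambda$ in total variation. Faithfulness consists of non-strict inequalities and there are finitely many predictors, so $\Psi$ has a closed graph. Kakutani's theorem applies. $\square$

We fix this $\lambda$ from now on. All implied constants below are absolute.

**Repeated Letters.** The *material* of a context, a pad or a level-1 gadget is its multiset of letters. The material of a padded gadget or a block is the multiset union of the material of its parts. The material of a level-$(j+1)$ gadget is that of all blocks in the chosen group, the fresh padded gadget, and $S_1,S_2,S_3$. The letters of its base, of any one variant, or of any one level-$j$ item form a sub-multiset of this material.

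**Lemma 4.** *Let $W$ be the combined material of $O(1)$ independent contexts, pads, and gadgets of level at most $h+1$. Let $\mathcal R$ be the event that $W$ repeats a letter. Then $\mathbb E[|W|\mathbf 1_{\mathcal R}]=o(1)$, and hence $\Pr[\mathcal R]=o(1)$.*

*Proof.* Call a random multiset with multiplicities $n_a$ *$\ell$-spread* if
$$\mathbb E\,n_a\le\frac\ell N\ \text{ for all }a,\qquad \mathbb E\Big(\sum_an_a\Big)^2\le\ell^2,\qquad \mathbb E\sum_a\binom{n_a}2\le\frac{m\ell^2}N .$$
Sub-multisets inherit this property. A union of independent $\ell$-spread and $\ell'$-spread multisets is $(\ell+\ell')$-spread, since it has at most $\ell\ell'/N$ equal pairs across the two in expectation. A multiset that is $\ell$-spread conditionally on a random $\ell$ is $\|\ell\|_2$-spread.

Suppose blocks are $\ell$-spread. Given the $2m$ blocks, each lies in the chosen group with probability at most $(K+1)/(2m)$. This gives the first condition for the group with parameter $(K+1)\ell$, and with Cauchy–Schwarz it gives the second. The expected number of equal pairs is at most
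$$\frac{K+1}{2m}\Big(2m\cdot\frac{m\ell^2}N+\binom{2m}2\frac{\ell^2}N\Big)\le\frac{m(K+1)^2\ell^2}N .$$
So the group is $(K+1)\ell$-spread.

Put $\theta=100K$. We show by induction that level-$j$ gadgets are $\theta^{j-1}$-spread, which is clear for $j=1$. A piece of level $i<j$ is $\theta^i$-spread by the hypothesis. Given $r$, the number of such pieces in a level-$j$ pad is binomial with mean at most $2^{j-i}$, so its $L^2$ norm is at most $2^{j-i+1}$. The pad therefore has parameter
$$\sum_{i<j}2^{j-i+1}\theta^i\le8\theta^{j-1}.$$
A block has parameter $34\theta^{j-1}$, and the next gadget has parameter $(34(K+1)+41)\theta^{j-1}\le\theta^j$.

In the same way, a context is $2^{h+1}\theta^h$-spread. Since $(2\theta)^h\le N^{1/8}$, the multiset $W$ is $O(N^{1/8})$-spread. Thus $\Pr[\mathcal R]=O(mN^{-3/4})$, and Cauchy–Schwarz gives $\mathbb E[|W|\mathbf 1_{\mathcal R}]=O(\sqrt m\,N^{-1/4})$. $\square$

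**Insulation.** We next show that pads hide their surroundings from an item, with an error that sums to $O(\Delta+1)$ over all levels. Call a random word *generic* if its law is at most $O(1)\cdot\sigma$, pointwise.

**Lemma 5.** *Let $w$ be a level-$j$ item and $S,S'$ level-$j$ pads, all independent.*

*(a) If $B$ is generic and independent of these, then $SB$, $SwB$, $BS$ and $BwS$ are generic.*

*(b) There are $\varepsilon_1,\dots,\varepsilon_h\ge0$ with $\sum_j\varepsilon_j=O(\Delta+1)$ for which the following holds. If $A,A',B,B'$ are generic, and $(A,A')$, $(S,w,S')$, $(B,B')$ are independent, then*
$$\mathbb E\,d_w\big(c(ASwS'B),\,c(A'SwS'B')\big)=O(\varepsilon_j).$$

*Proof.* Let $q=2^{1-j}$. For an integer $r<1/q$, the first $r$ trials of a context all yield pieces of level below $j$ with probability $(1-q)^r\ge1/\mathrm e$. Hence $SB$ has law at most $\mathrm e\sigma$ when $B\sim\sigma$.

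The event that, in addition, the next trial has level $j$ has probability at least $q/(2\mathrm e)$. These events are disjoint for different $r$, and a pad chooses each $r$ with probability $q$. Hence $SwB$ has law at most $2\mathrm e\sigma$ when $w\sim\pi_j$ and $B\sim\sigma$. Domination and reversal now give (a).

For (b), take independent contexts $X,Z$, a sample $\tilde w\sim\pi_j$ and a level-$j$ pad $S$, and define
$$\varepsilon_j=\mathbb E\,d_{\tilde w}\big(c(X\tilde wSZ),c(X\tilde wS)\big).$$
Generate a context $X$ from right to left. Let $\mathcal E_j$ be the event that its first piece of level at least $j$ exists, has level exactly $j$, and follows fewer than $2^{j-1}$ pieces. Call that piece $t_j$. The calculation above gives
$$\varepsilon_j\le2\mathrm e\;\mathbb E\big[\mathbf 1_{\mathcal E_j}\,d_{t_j}(c(XZ),c(X))\big].$$
The pieces $t_j$ are disjoint for different $j$. By (1) and Lemma 4,
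$$\sum_j\varepsilon_j\le2\mathrm e\;\mathbb E\,d_X(c(XZ),c(X))\le2\mathrm e(2\Delta+1).$$

Since $AS$ is generic, both $c(ASwS'B)$ and $c(ASwS'B')$ are within expected distance $O(\varepsilon_j)$ of $c(ASwS')$ on $w$. This replaces $B$ by $B'$. The mirror argument then replaces $A$ by $A'$. $\square$

We will apply part (a) only a bounded number of times to any one word. From now on, $X$ and $Z$ are contexts independent of each other and of everything else, and $g(s)=c(XsZ)$.

**The Gain at One Level.** Dropping the first block of a run disturbs many of the later blocks.

**Lemma 6.** *At level $j$, we have $\mathbb E\,d_Q(g(G),g(H_i))\ge K/120-O(\varepsilon_j)$.*

*Proof.* Let $A,A',A''$ be distributed as $XS_1$, and $B,B'$ as $S_3Z$, independently of each other and of the group. When the group $b_0,\dots,b_K$ comes from a run, put
$$s=Ab_0\cdots b_KB,\qquad s'=A'b_1\cdots b_KB,\qquad s''=Ab_0\cdots b_{K-1}B'.$$

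First condition on $\chi$ and on the run before the random reversal. Let $v$ be the common value of $\chi$ on its two $K$-tuples, and let $1\le a\le K-1$. The counts $\kappa$ belonging to $b_a$ in $s'$ and in $s''$ are independent, and their predictions are $v_a$ and $v_{a+1}$.

If either prediction is $\bot$, the counts are defined and equal with probability at most $2/3$. Otherwise $v_a\ne v_{a+1}$, by (2), since both predictions hold simultaneously in $s'$ with probability at least $1/3$. The two counts then differ with probability at least $4/9$. In both cases they are defined and equal with probability at most $2/3$.

Suppose no letter repeats among $A,A',B,B',b_0,\dots,b_K$, and that $c(s')$ and $c(s'')$ agree on $b_a$. Then $b_a$ has the same span in both words. This span lies in their common part $b_1\cdots b_{K-1}$, so the two counts are equal. Removing the conditioning and using Lemma 4, we get
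$$\mathbb E\big[\mathbf 1_{\rm run}\,d_{b_a}(c(s'),c(s''))\big]\ge\tfrac12\cdot\tfrac13-o(1)\ge\tfrac17 .$$
Reversal exchanges $a$ with $K-a$, so this also holds after the random reversal.

Let $L_a=\mathbb E[\mathbf 1_{\rm run}\,d_{b_a}(c(s),c(s'))]$. The law of the group is reversal-invariant, so the same expression with $s''$ in place of $s'$ equals $L_{K-a}$. Thus $L_a+L_{K-a}\ge1/7$.

If the chosen block is one of $b_1,\dots,b_{a-1}$, then $b_a$ lies in $Q$ and $s'=A'P^-bQB$. Therefore
$$\mathbb E\,d_Q\big(c(APbQB),c(A'P^-bQB)\big)\ge\sum_{a=1}^{K-1}\frac{(a-1)L_a}{K+1}\ge\sum_{a=1}^{K-1}\frac{\min(a-1,K-a-1)}{14(K+1)}\ge\frac K{60}.$$
Compare both colorings with $c(A''b[i]QB)$. By the triangle inequality,
$$\mathbb E\,d_Q\big(c(AP^*bQB),c(A''b[i]QB)\big)\ge K/120 .$$
Finally, write $A=XS_1$, $B=S_3Z$ and $A''=X''S_2$. By Lemma 5, replacing the context $X''$ by $X$ costs $O(\varepsilon_j)$. $\square$

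**Adding the Gains.** The *value* of a padded gadget is
$$\min_\varphi\ \operatorname{avg}_i\ d_{y_i}\big(\varphi,\,g(\langle w_i\rangle)\big),$$
where $\varphi$ ranges over all colorings of the positions of the base. It measures how far the variants are from agreeing on their kept parts. Let $V_j$ be the expected value at level $j$, over the gadget, its pads, $X$ and $Z$.

**Lemma 7.** *For $1\le j<h$, we have $V_{j+1}\ge V_j+K/480-O(\varepsilon_j)$.*

*Proof.* Put
$$\gamma=\mathbb E\,d_Q\big(g(G),g(H_i)\big),\qquad \tau=\mathbb E\,d_{y_i}\big(g(H_i),g(\langle w_i\rangle)\big).$$

Each new variant consists of one or two independent padded level-$j$ items, with at most one extra pad. To evaluate it, we surround it by level-$(j+1)$ pads and by $X$ and $Z$. By Lemma 5(a), each padded item then has generic surroundings on both sides. These are independent of each other and of the padded item. By Lemma 5(b), we may replace the coloring of each item by the one that $g$ gives to its padded word alone. The expected error is $O(\varepsilon_j)$ and does not depend on $\varphi$. We make this replacement, fix any $\varphi$, and count distances in three disjoint regions of the base.

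*Type A.*

* On $w''$, the variants $\langle w''_i\rangle G$ form half of all variants. They contribute at least half the value of the gadget with base $w''$.
* On $w$, the variants $H_i$ contribute at least half the value of the gadget with base $w$, minus $\frac12\operatorname{avg}_i d_{y_i}(g(H_i),g(\langle w_i\rangle))$.
* All variants keep $Q$. There they contribute $\frac12d_Q(\varphi,g(G))+\frac12\operatorname{avg}_id_Q(\varphi,g(H_i))$, which is at least $\frac12\operatorname{avg}_id_Q(g(G),g(H_i))$.

The expected value of a type A gadget is therefore at least
$$V_j-\tau/2+\gamma/2-O(\varepsilon_j).$$

*Type B.* Pads and contexts are reversal-invariant. So reversing a gadget, and evaluating it on kept prefixes, does not change its expected value. We may therefore work before the final reversal.

* On $(w'')^{\mathsf r}$, the variants $H_i\langle w''_l\rangle^{\mathsf r}$ contribute at least half the value of a reversed level-$j$ gadget.
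* On $(w')^{\mathsf r}$, the variants $S_2\langle w_i\rangle\langle w'_l\rangle^{\mathsf r}$ do the same.
* All variants keep $y_i$. The first kind colors it by $g(H_i)$ and the second by $g(\langle w_i\rangle)$. Together they contribute at least $\frac12d_{y_i}(g(H_i),g(\langle w_i\rangle))$.

The expected value of a type B gadget is therefore at least
$$V_j+\tau/2-O(\varepsilon_j).$$

Averaging the two types cancels $\tau$ and leaves $V_{j+1}\ge V_j+\gamma/4-O(\varepsilon_j)$. Lemma 6 completes the proof. $\square$

Summing over the levels gives the lower bound.

**Theorem 3 (Lower Bound).** *For every clustering rule on $n$ names, there is a chain with an edge whose deletion changes the clusters of $\Omega(\Lambda(n))$ vertices.*

*Proof.* This section has used only chains, so we may take $\Delta$ to be the sensitivity on chains. Since $V_1\ge0$, Lemmas 5 and 7 give
$$V_h\ge(h-1)K/480-O(\Delta+1).$$

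For an upper bound on $V_h$, take $\varphi=g(\langle w\rangle)$. Suppose no letter repeats in the material of the padded gadget, $X$ and $Z$. By (1), both $g(\langle w\rangle)$ and $g(\langle w_i\rangle)$ are within $2\Delta$ of $c(y_iS'Z)$ on $y_i$, where $S'$ is the right pad. With Lemma 4, this gives $V_h\le4\Delta+o(1)$. Hence $\Delta=\Omega(hK)=\Omega(\Lambda(n))$. $\square$

Deleting and reinserting that edge repeatedly shows that the bound also holds for the amortized number of changed clusters.

## 6 Conclusion

For deterministic rules that cluster each factor tree independently of its history, the optimal worst-case number of clusters changed by an edge update is $\Theta(\log n\cdot\log^*n/\log(\log^*n))$. Logarithmic updates of cluster trees therefore require either randomness, as in [1], or dependence on history, as in [3]. Two questions remain open: whether the changed clusters can be found in $O(\Lambda(n))$ time, and whether the upper bound extends to the parsing of strings with repeated symbols.

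## References

[1] U. A. Acar, A. T. Ihler, R. R. Mettu, and Ö. Sümer. Adaptive Bayesian inference. In *Advances in Neural Information Processing Systems*, 2007.

[2] U. A. Acar, G. E. Blelloch, R. Harper, J. L. Vittes, and M. Woo. Dynamizing static algorithms with applications to dynamic trees and history independence. In *ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[3] D. Anderson and G. E. Blelloch. Deterministic and work-efficient parallel batch-dynamic trees in low span. arXiv:2306.08786, 2023.

[4] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70:32–53, 1986.

[5] G. Cormode and S. Muthukrishnan. The string edit distance matching problem with moves. *ACM Transactions on Algorithms*, 3(1), 2007.

[6] A. L. Delcher, A. J. Grove, S. Kasif, and J. Pearl. Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, 4:37–59, 1996.

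[7] P. Erdős, A. Hajnal, and R. Rado. Partition relations for cardinal numbers. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:93–196, 1965.

[8] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

[9] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21:193–201, 1992.

[10] K. Mehlhorn, R. Sundar, and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica*, 17:183–198, 1997.

[11] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *IEEE Symposium on Foundations of Computer Science*, 1985.

[12] R. Sundar and R. E. Tarjan. Unique binary-search-tree representations and equality testing of sets and sequences. *SIAM Journal on Computing*, 23:24–44, 1994.

[13] Y. Yoshida and S. Zhou. Sensitivity analysis of the maximum matching problem. arXiv:2009.04556, 2020.
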